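# Early Stopping Learns a Gradient One Degree at a Time, and Forgets as It Goes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the whole trajectory of the early stopping algorithm for learning gradients when the inputs are uniform on a ball of large dimension $n$ and the sample size satisfies $n^q\ll m\ll n^{q+1}$. With a wide weight function, the component of degree $j$ of the target, $2\le j\le q$, is learned with the factor $1/(j+1)$ and is then erased. Only the linear part survives, so no stopping time is consistent for a nonlinear target. With a narrow weight function nothing is learned in polynomially many steps.

We then show that a fixed linear combination of $q$ iterates from a single run recovers all components of degree at most $q$. No method can recover all those of degree $q+1$.

*Keywords:* gradient learning, early stopping, large dimension, spherical harmonics, reproducing kernel Hilbert spaces

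*2020 MSC:* 62G08, 68T05

## 1. Introduction and Learning Algorithm

Ranking variables by the norms of partial derivatives is a natural way to detect nonlinear effects. Mukherjee and Zhou [10] introduced a kernel method that estimates these derivatives from pairs of sample points. Dong and Zhou [2] implemented it by gradient descent, and Guo [5] replaced the penalty by early stopping. Extensions and refined bounds appear in [8, 9]. The method is intended for data with many variables. The cited analyses, however, fix the dimension $n$ and shrink the bandwidth, and neighbors at small distances exist only when the sample size $m$ is exponential in the (intrinsic) dimension.

This paper asks what the iterates are, at each stopping time, when $m$ is only polynomial in $n$. The question comes from Guo's observation that the iteration is driven by a product $L_K\Gamma_s$ of an integral operator and a multiplication operator that do not commute. In [5] the factor $\Gamma_s$ is handled through bounds on its norm and on the norm of its inverse. We shall see that in large dimension it changes the nature of the trajectory.

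For ordinary kernel regression the polynomial regime is well understood. Ghorbani, Mei, Misiakiewicz and Montanari [3] showed that a polynomial of degree $q$ is fitted when $n^q\ll m\ll n^{q+1}$. The work closest to ours is that of Ghosh, Mei and Yu [4], who proved that gradient flow acquires the degrees one after another and keeps all of them. See [7] for recent learning curves, and [14] for variable selection by differentiating a kernel regression estimate. The thresholds $n^q$ are thus familiar. The new features here are that the pairwise algorithm shrinks each nonlinear degree and then discards it, and that the gradient can be reassembled from the path.

Let $X=\{x\in\mathbb R^n:|x|\le\sqrt n\}$. Let $\rho$ be a probability measure on $X\times\mathbb R$ whose marginal $\rho_X$ is uniform, so that each coordinate $x^l$ has variance close to 1. Write $\|\cdot\|_\rho$ for the $L^2_{\rho_X}$ norm of scalar, vector or matrix valued functions, using the Frobenius norm for matrices. We assume that the regression function $f_\rho(x)=\mathbb E(y|x)$ lies in $C^1(X)$ and that

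$$\mathbb Ey^2+\|\nabla f_\rho\|_\rho^2\le M^2 .$$

The kernel is

$$K=\sum_{d\ge0}K^d,\qquad K^d(x,u)=a_d\Big(\frac{x\cdot u}{n}\Big)^d,\qquad a_d>0,\quad \sum_d(1+d)a_d<\infty .$$

The numbers $M$ and $a_d$ do not depend on $n$. Put $\kappa^2=\sum_da_d$ and $K_x=K(x,\cdot)$. We use $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space $\mathcal H_K$ and of $\mathcal H_K^n$.

For an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a bandwidth $s>0$, let $w_{ij}=s^{-n-2}\mathrm e^{-|x_i-x_j|^2/2s^2}$ and

$$\mathcal E^{\mathbf z}(g)=\frac1{m^2}\sum_{i,j}w_{ij}\big(y_i-y_j-g(x_i)\cdot(x_i-x_j)\big)^2,\qquad g\in\mathcal H_K^n .$$

The algorithm of [5] is gradient descent for this functional:

$$\vec f^{\mathbf z}_1=0,\qquad \vec f^{\mathbf z}_{k+1}=\vec f^{\mathbf z}_k-\gamma_k\big(L^{\mathbf z}_{K,s}\vec f^{\mathbf z}_k-\vec f^{\mathbf z}_{\rho,s}\big),\tag{1.1}$$

where

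$$L^{\mathbf z}_{K,s}g=\frac1{m^2}\sum_{i,j}w_{ij}(x_i-x_j)(x_i-x_j)^Tg(x_i)K_{x_i},\qquad \vec f^{\mathbf z}_{\rho,s}=\frac1{m^2}\sum_{i,j}w_{ij}(y_i-y_j)(x_i-x_j)K_{x_i}.$$

Positive step sizes are called *stable* if $\gamma_k\|L^{\mathbf z}_{K,s}\|\le1$ for all $k$. Since $w_{ij}|x_i-x_j|^2\le s^{-n}$, any $\gamma_k\le s^n/\kappa^2$ are stable.

## 2. Main Results

Fix an integer $q\ge1$. All limits are taken as $n\to\infty$, and $Z=O_P(\delta)$ means that $Z/\delta$ is bounded in probability. Constants $c,C>0$ depend only on $q$, $M$ and $(a_d)$.

**Definition 1.** Let $\mathcal Y_j$ be the space of homogeneous harmonic polynomials of degree $j$. The *harmonic components* $h_j\in\mathcal Y_j$ of $f_\rho$ are defined by the expansion $f_\rho=\sum_{j\ge0}h_j$ in $L^2(\partial X)$.

By Lemma 1 below, $\nabla h_j$ is the orthogonal projection of $\nabla f_\rho$ onto $\nabla\mathcal Y_j$. In particular $\nabla h_1$ is the mean of $\nabla f_\rho$.

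Let $\bar w=s^{-n-2}\mathrm e^{-n/s^2}$, which is the weight at the typical distance $\sqrt{2n}$. The *time* of the iterate $\vec f^{\mathbf z}_{k+1}$ is $t=\bar w\sum_{i\le k}\gamma_i$. With $\lambda_d=d!\,a_dn^{-d}$ and $a^+=\sum_{d\ge q}a_d$, define the rates of learning and of forgetting by

$$\alpha_j=(j+1)\lambda_{j-1},\qquad \beta_j=\frac{n\lambda_{j+1}}{j+1}\quad(j<q),\qquad \beta_q=\frac{na^+}{(q+1)m}.$$

**Theorem 1.** *Let $m=m(n)$ and $\sigma=\sigma(n)>0$ satisfy $\eta\log n\to0$, where*

$$\eta=\sqrt{\frac{n^q}{m}}+\sqrt{\frac m{n^{q+1}}}+\frac{\sqrt n}{\sigma^2}.$$

*Put*

$$c_1=1-\prod_{i\le k}(1-2a_0\bar w\gamma_i)_+,\qquad c_j=\frac{\mathrm e^{-\beta_jt}-\mathrm e^{-\alpha_jt}}{j+1}\quad(2\le j\le q).$$

*Then*

$$\sup\Big\|\vec f^{\mathbf z}_{k+1}-\sum_{j=1}^qc_j\nabla h_j\Big\|_\rho=O_P(\eta\log n),$$

*where the supremum is over all $s\ge\sigma$, all stable step sizes and all $k\ge1$.*

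Because of the supremum, all parameters may be chosen from the data. For $2\le j\le q$ the theorem gives

$$\vec f^{\mathbf z}_{k+1}\approx\nabla h_1+\frac{\nabla h_j}{j+1}\qquad\text{when }\ n^{j-1}\ll t\ll\min\{n^j,m/n\}.$$

For $t\gg m/n$ only $\nabla h_1$ remains. The rates $\beta_j$ with $j<q$ do not involve $m$, so the loss of these degrees is not caused by over-fitting.

**Corollary 1.** *Under the assumptions of Theorem 1, with the infimum over the same parameters,*

$$\inf\|\vec f^{\mathbf z}_{k+1}-\nabla f_\rho\|_\rho\ge\tfrac23\|\nabla f_\rho-\nabla h_1\|_\rho-O_P(\eta\log n).$$

For $q\ge2$ the constant $2/3$ is attained by $f_\rho=x^1x^2$.

The ranking of variables is affected as well. Let $q\ge4$ and $f_\rho=\delta x^1+x^2x^3+x^4x^5x^6x^7$, with $\delta>0$ small and fixed. We have $c_4\to0$ uniformly for $t\le n^{5/2}$, and $c_2\to0$ uniformly for $t\ge n^{5/2}$. So, with probability tending to 1, the $L^2_{\rho_X}$ norms of *every* iterate with $t\ge1$ rank the weak variable $x^1$ above at least two of the six strong ones.

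Narrow weights do not repair this.

**Theorem 2.** *Let $n\le m\le n^{q+1}$. Let $N\ge n$ and $\sigma_0>0$ satisfy $\sigma_0^2\log N=o(\sqrt{n/\log n})$. Then $\sup\|\vec f^{\mathbf z}_{k+1}\|_\rho=O_P(n^{-1/2})$, where the supremum is over all $s\le\sigma_0$, all stable step sizes and all $k\le N$.*

For polynomially many steps, the two theorems cover every bandwidth except those within logarithmic factors of $n^{1/4}$. We do not treat that window, and Theorem 1 also omits sample sizes within logarithmic factors of an integer power of $n$.

The remedy is to stop several times.

**Theorem 3.** *Under the assumptions of Theorem 1, take $s\ge\sigma$ and stable step sizes with $\sum\gamma_k=\infty$. Let $t_j=n^{j-1/2}$ for $1\le j<q$ and $t_q=\sqrt{mn^{q-2}}$. Let $g_j$ be the first iterate whose time is at least $t_j$, and put*

$$\tilde g=g_1+\sum_{j=2}^q(j+1)(g_j-g_1).$$

*Then $\|\tilde g-\sum_{j=1}^q\nabla h_j\|_\rho=O_P(\eta\log n)$. If $q\ge2$ and $f_\rho\in C^2(X)$, then*

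$$\|\tilde g-\nabla f_\rho\|_\rho\le\frac{\|\mathrm{Hess}f_\rho\|_\rho}{\sqrt q}+\frac{2\|\Delta f_\rho\|_\rho}{\sqrt n}+O_P(\eta\log n).$$

*The first term on the right can be omitted if $f_\rho$ is a polynomial of degree at most $q$.*

**Remark 1.** The degree $q$ is the best possible. Norm $\mathcal Y_{q+1}$ by $\|\nabla\cdot\|_\rho$, draw $f_\rho$ uniformly from its unit sphere, and take noiseless data. The data reveal only the projection of $f_\rho$ onto a subspace of dimension at most $m$, and the remaining component has conditional mean zero. Hence every estimator of $\nabla f_\rho$ has mean squared error at least $1-m/\dim\mathcal Y_{q+1}$, which tends to 1.

**Remark 2.** Theorem 2 of [5] asserts a dimension-independent rate for fixed $n\ge23$. We do not use it, and as stated it cannot hold when $\nabla f_\rho\ne0$. Its bandwidth satisfies $s\le\varepsilon_{\mathbf z}m^{-a}$ for some $a>0$, where $\varepsilon_{\mathbf z}$ is the least distance between sample points, and $1/\varepsilon_{\mathbf z}=O_P(m^{2/n})$ as $m\to\infty$ [5, Lemma 9]. So for $i\ne j$,

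$$w_{ij}\le\varepsilon_{\mathbf z}^{-n-2}\sup_{v\ge m^a}v^{n+2}\mathrm e^{-v^2/2},$$

which decays faster than any power of $m$. The steps there are bounded and polynomially many, so the output tends to zero in probability.

## 3. Structure of Integral Operators on the Ball

We first describe the mechanism informally. For a wide weight, the matrix $\Gamma_s(x)=\int w(x,u)(u-x)(u-x)^T\mathrm d\rho_X(u)$ of [5] is close to $\bar w(I+xx^T)$. For a target $h\in\mathcal Y_j$ with $j\ge2$, the risk is then essentially

$$\|h-x\cdot g\|_\rho^2+\|g\|_\rho^2 .$$

Among multiples of $\nabla h$, the best field is about $\nabla h/(j+1)$. But the radial field $xh/n$ has risk close to zero and negligible norm. Since its degree is higher, the kernel reaches it later, and it then displaces the gradient.

For the proofs, write $r=|x|/\sqrt n$ and $\hat x=x/r$. Under $\rho_X$ these are independent, $r$ has density $nr^{n-1}$, and $\hat x$ is uniform on $\partial X$. For fixed $x\in X$ and $u\sim\rho_X$, the standard estimate for spherical caps gives

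$$\mathrm{Prob}(|x\cdot\hat u|\ge\tau)\le2\mathrm e^{-\tau^2/2n},\qquad \mathbb E|x\cdot\hat u/n|^d\le C_Dn^{-D/2}\quad(d\ge D).\tag{3.1}$$

Let $\mathcal A_l\subset L^2_{\rho_X}$ be the closed span of the functions $\chi(r)Y(\hat x)$ with $Y\in\mathcal Y_j$, $j\ge l$. It consists of the functions that are orthogonal, on almost every centered sphere, to all polynomials of degree less than $l$. Therefore multiplication by a coordinate maps $\mathcal A_l$ into $\mathcal A_{l-1}$.

**Lemma 1.** *(a) The spaces $\nabla\mathcal Y_j$ are mutually orthogonal, and $\nabla h_j$ is the projection of $\nabla f_\rho$ onto $\nabla\mathcal Y_j$.*

*(b) We have $\|h_j\|_\rho\le C$ and $f_\rho=\sum_{j=0}^qh_j+\varphi+\theta$, where $\varphi\in\mathcal A_{q+1}$, $\|\varphi\|_\rho\le C$ and $\|\theta\|_\rho\le Cn^{-1/2}$.*

*(c) If $q\ge2$ and $f_\rho\in C^2(X)$, then*

$$\Big\|\nabla f_\rho-\sum_{j\ge1}\nabla h_j\Big\|_\rho\le\frac{2\|\Delta f_\rho\|_\rho}{\sqrt n},\qquad\Big\|\sum_{j>q}\nabla h_j\Big\|_\rho\le\frac{\|\mathrm{Hess}f_\rho\|_\rho}{\sqrt q}.$$

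**Proof.** (a) Orthogonality holds because $\nabla\mathcal Y_j\subset\mathcal Y_{j-1}^n$. For $Y\in\mathcal Y_j$, Green's formula gives

$$\int_X\nabla(f_\rho-h_j)\cdot\nabla Y=\frac j{\sqrt n}\int_{\partial X}(f_\rho-h_j)Y=0 .$$

(b) If $\psi$ vanishes on $\partial X$, then on each ray $\int_0^1\psi^2nr^{n-1}\mathrm dr=-2\int_0^1\psi\,\partial_r\psi\,r^n\mathrm dr$. Let $\partial_{\rm rad}=n^{-1/2}\partial_r$ denote the derivative in the unit radial direction. The Cauchy–Schwarz inequality yields Hardy's inequality

$$\|\psi\|_\rho\le2n^{-1/2}\|\partial_{\rm rad}\psi\|_\rho.\tag{3.2}$$

Hence $\|f_\rho(x)-f_\rho(\hat x)\|_\rho\le2M/\sqrt n$. The expansion $f_\rho(\hat x)=\sum h_j(\hat x)$ is orthogonal, $h_j(x)=r^jh_j(\hat x)$, and $\mathbb E(1-r)^2\le2/n^2$. So we may take $\varphi=\sum_{j>q}h_j(\hat x)$.

(c) The series $\sum h_j$ converges in the Sobolev space $H^1$ to the harmonic function with the boundary values of $f_\rho$. Thus $\psi=f_\rho-\sum h_j\in H^1_0$ and $\|\nabla\psi\|_\rho^2=-\langle\psi,\Delta f_\rho\rangle_\rho$. Now (3.2) gives the first bound.

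By (a), $\sum_{j>q}\nabla h_j$ is the projection of $\nabla f_\rho$ onto a subspace of $\mathcal A_q^n$. On a sphere of radius at most $\sqrt n$, the Laplace–Beltrami eigenvalues of degree at least $q$ are no smaller than $q(q+n-2)/n\ge q$. Applying this to each component of $\nabla f_\rho$ gives the second bound. □

Write $L_F$ for the integral operator on $L^2_{\rho_X}$ with kernel $F$, acting componentwise on vector fields. Let $M_d=L_{K^d}/a_d$. A convergent series of homogeneous polynomials on $X$ determines its terms. Hence $\mathcal H_K$ is the orthogonal sum of the spaces of homogeneous polynomials, with reproducing kernels $K^d$. Let $Q_d$ be the orthogonal projection of $\mathcal H_K$ onto $\mathcal Y_d$.

**Lemma 2.** *Let $0\le l\le q+1$.*

*(a) $M_d$ preserves $\mathcal A_l$. On this space it vanishes for $d<l$, and has norm at most $Cn^{-l-1}$ for all $d>l$.*

*(b) For $h\in\mathcal Y_l$ we have $\|h\|_\rho^2=(1+O(1/n))\lambda_l\|h\|_K^2$ and*

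$$\|L_Kh-\lambda_lh\|_K\le Cn^{-(l+1)/2}\|h\|_\rho,\qquad\|L_Kh\|_K\le Cn^{-l/2}\|h\|_\rho .$$

*(c) $\|(I-Q_l)K^l_x\|_K^2\le C/n$ for all $x\in X$.*

**Proof.** For $Y\in\mathcal Y_j$, the Funk–Hecke formula (see [1]) gives

$$M_d\big(\chi(r)Y(\hat x)\big)=\mu_{d,j}\,\mathbb E[\chi(r)r^d]\,r^dY(\hat x).$$

Here $|\mu_{d,j}|\le\mathbb E|\hat x\cdot\hat u/n|^d$. Moreover $\mu_{d,j}=0$ unless $d=j+2i$ for an integer $i\ge0$, in which case

$$\mu_{d,j}=\frac{d!}{2^i\,i!\;n(n+2)\cdots(n+2i+2j-2)} .$$

(a) The norm on $\mathcal A_l$ is at most $\sup_{j\ge l}\mu_{d,j}$. For $l<d\le2l+2$, use $\mu_{d,j}\le d!\,n^{-(d+j)/2}$ and note that a nonzero value requires $d+j$ to be even, hence at least $2l+2$. For $d>2l+2$, use (3.1).

(b) The terms of $L_Kh=\sum_{d\ge l}a_dM_dh$ are orthogonal in $\mathcal H_K$, with squared norms $a_d\langle h,M_dh\rangle_\rho$. The first term is

$$\frac{a_l\,l!}{(n+2)\cdots(n+2l)}\,h=(1+O(1/n))\lambda_lh,$$

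which gives the relation between the norms. By (a), the other terms have total squared norm at most $Cn^{-l-1}\|h\|_\rho^2$.

(c) The function $\|Q_lK_x^l\|_K^2$ is the sum of the squares of an $\mathcal H_K$-orthonormal basis of $\mathcal Y_l$. It is rotation invariant and homogeneous, hence a multiple of $r^{2l}$. By (b), its integral is $(1+O(1/n))\lambda_l\dim\mathcal Y_l=a_l+O(1/n)$. It therefore equals $(a_l+O(1/n))r^{2l}$, while $\|K_x^l\|_K^2=a_lr^{2l}$. □

For $1\le j\le q$ define the nearly radial field

$$H_j=xh_j-\frac{|x|^2}{n+2j-2}\nabla h_j .$$

Since $\Delta(xh_j)=2\nabla h_j$ and $\Delta(|x|^2\nabla h_j)=(2n+4j-4)\nabla h_j$, we have $H_j\in\mathcal Y_{j+1}^n$. Euler's identity $x\cdot\nabla h_j=jh_j$ and the independence of $r$ and $\hat x$ give

$$\|H_j\|_\rho\le C\sqrt n,\qquad\|xh_j-\nabla h_j-H_j\|_\rho\le\frac Cn,\qquad\Big\|\frac{x\cdot H_j}n-h_j\Big\|_\rho\le\frac Cn.\tag{3.3}$$

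By Lemma 2(b),

$$\|\nabla h_j\|_K\le Cn^{(j-1)/2},\qquad\|L_KH_j\|_K\le Cn^{-j/2}.\tag{3.4}$$

## 4. Sample Estimates

The assumptions of Theorem 1 are in force in this section and the next. Note that $\eta\ge n^{-1/4}$, and that $n^q\le m\le n^{q+1}$ for large $n$.

By (3.1) and the bound $\mathrm{Prob}(r\le1-\tau)\le\mathrm e^{-n\tau}$, with probability tending to 1 we have

$$\max_i(1-r(x_i))\le\frac{C\log n}n,\qquad\max_{i\ne j}|\hat x_i\cdot\hat x_j|\le C\sqrt{n\log n}.\tag{4.1}$$

This needs only $m\le n^{q+1}$.

Give $V=(\mathbb R\times\mathbb R^n)^m$ the norm $\|v\|^2=\frac1m\sum_i|v_i|^2$. Functions of $(x,y)$ are regarded as elements of $V$ through their values on the sample. For a deterministic function, $\mathbb E\|v\|^2$ is its second moment. Define $T:\mathcal H_K^n\to V$ by

$$Tg=(x\cdot g,\;g),\qquad\text{so that}\qquad T^*(p,\vec p)=\frac1m\sum_i(p_ix_i+\vec p_i)K_{x_i}.$$

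**Lemma 3.** *With probability tending to 1,*

$$\|g\|_\rho^2\le2\|Tg\|^2+\frac{C\log n}m\|g\|_K^2\quad\text{for all }g\in\mathcal H_K^n,\tag{4.2}$$

$$\|g\|_\rho\le C\sqrt{\log n}\,\|Tg\|\quad\text{for all }g\in\operatorname{ran}T^*.\tag{4.3}$$

**Proof.** We use the following result [11, Lemma 3.6]. Let $\Sigma$ be the second moment operator of a random vector in the unit ball of a separable Hilbert space, and let $\Sigma_m$ be its empirical version. If $\frac9m\log\frac m\delta\le\tau\le\|\Sigma\|$, then $\Sigma+\tau I\preceq2(\Sigma_m+\tau I)$ with confidence $1-\delta$.

Apply this to $K_x/\kappa$, for which $\|\Sigma\|\ge a_0/\kappa^2$, with $\delta=1/m$ and the least admissible $\tau$. Summing over the components of $g$ gives (4.2).

Let $D=2q+4$. On the event (4.1), the diagonal entries of $[K^D(x_i,x_j)]$ tend to $a_D$ uniformly. Its off-diagonal absolute row sums are at most $m(C\log n/n)^{q+2}\to0$. Hence $[K(x_i,x_j)]\succeq\frac12a_DI$ for large $n$. If $g\in\operatorname{ran}T^*$, its components lie in the span of the $K_{x_i}$, so $\|g\|_K^2\le Cm\|Tg\|^2$. Now (4.3) follows from (4.2). □

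The next lemma removes the double sums.

**Lemma 4.** *For each $s\ge\sigma$ there are a symmetric operator $B_s$ on $V$ and a vector $b_s\in V$ such that $L^{\mathbf z}_{K,s}=\bar wT^*B_sT$, $\vec f^{\mathbf z}_{\rho,s}=\bar wT^*b_s$ and*

$$\sup_{s\ge\sigma}\big(\|B_s-I\|+\|b_s-(y-h_0,\nabla h_1)\|\big)=O_P(\eta\sqrt{\log n}).$$

**Proof.** Give $\mathbb R^{m\times m}$ the mean square norm, and define $J:V\to\mathbb R^{m\times m}$ by $J(p,\vec p)_{ij}=p_i-\vec p_i\cdot x_j$. Let $\mathbf y_{ij}=y_i-y_j$. Let $W$ multiply the entry $(i,j)$ by $w_{ij}/\bar w$ if $i\ne j$, and by 1 otherwise. Since $(JTg)_{ij}=g(x_i)\cdot(x_i-x_j)$, we have

$$\mathcal E^{\mathbf z}(g)=\bar w\,\langle W(JTg-\mathbf y),JTg-\mathbf y\rangle .$$

So we may take $B_s=J^*WJ$ and $b_s=J^*W\mathbf y$.

By (4.1), $|x_i-x_j|^2=2n+O(\sqrt{n\log n})$ for all $i\ne j$. Thus $\|W-I\|\le C\eta\sqrt{\log n}$ for all $s\ge\sigma$.

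The operator $J^*J$ acts on each block of $V$ as the empirical second moment matrix of the vectors $(1,-x_j)$. These have squared length at most $n+1$ and second moment matrix $\mathrm{diag}(1,\frac n{n+2}I)$. For such vectors, Rudelson's inequality [12, Theorem 5.44] bounds the deviation in operator norm by $O_P(\sqrt{n\log n/m})$. This proves the claim for $B_s$.

As $\|\mathbf y\|=O_P(1)$, it remains to estimate

$$(J^*\mathbf y)_i=(y_i-\bar y,\ \overline{yx}-y_i\bar x),$$

where bars denote sample means. Each of the three means is within $O_P(\sqrt{n/m})$ of its expectation. We have $\mathbb Ex=0$. Lemma 1(b) and Bessel's inequality give $\mathbb Ey=h_0+O(n^{-1/2})$ and $|\mathbb E(yx)-\nabla h_1|=O(n^{-1/2})$. This proves the claim for $b_s$. □

## 5. Approximate Eigenvectors

**Definition 2.** Let $\beta\ge cn/m$ be deterministic. A random field is *$\beta$-negligible* if it can be written as $L_K\zeta+\zeta'$ with $\|\zeta\|_\rho=O_P(\eta)$ and $\|\zeta'\|_K=O_P(\eta\sqrt\beta)$. A random pair $(v,g)\in V\times\mathcal H_K^n$ is a *mode of rate $\beta$* if

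$$\|v\|=O_P(1),\qquad\|Tg-v\|=O_P(\eta),\qquad T^*v-\beta g\ \text{ is $\beta$-negligible}.$$

As in [13], we treat gradient descent as a spectral method. A *filter* is a nondecreasing concave function $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=0$. Given $\Phi$ and $s\ge\sigma$, put

$$A=T^*B_sT,\qquad R=\Phi(A)A^\dagger T^*,$$

where $A^\dagger$ is the pseudoinverse.

**Lemma 5.** *With probability tending to 1, $\|Rv\|_\rho\le C\sqrt{\log n}\,\|v\|$ for all $v$, $\Phi$ and $s\ge\sigma$. If $(v,g)$ is a mode of rate $\beta$, then*

$$\sup_{\Phi,\,s\ge\sigma}\|Rv-\Phi(\beta)g\|_\rho=O_P(\eta\log n).$$

**Proof.** We may assume that the bounds of Lemma 3 hold and that $\frac12I\preceq B_s\preceq2I$. With $S=B_s^{1/2}T$ we have $TR=B_s^{-1/2}\Phi(SS^*)B_s^{-1/2}$, so $\|TR\|\le2$. Since $Rv\in\operatorname{ran}T^*$, the first claim follows from (4.3).

For a mode, $v'=B_sTg-v$ has norm $O_P(\eta\sqrt{\log n})$, uniformly in $s$. We have $Rv=\Phi(A)g-Rv'$, and $\|Rv'\|_\rho=O_P(\eta\log n)$ by the first claim.

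Put $\|f\|_*=\|(A+\beta)^{1/2}f\|_K$ for $f\in\mathcal H_K^n$. By (4.2) and $\beta\ge cn/m$,

$$\|Tf\|+\sqrt\beta\,\|f\|_K+\|f\|_\rho\le C\|f\|_* .$$

Writing $T^*v-\beta g=L_K\zeta+\zeta'$, we get

$$\langle(A-\beta)g,f\rangle_K=\langle v',Tf\rangle+\langle\zeta,f\rangle_\rho+\langle\zeta',f\rangle_K .$$

By duality, $\|(A+\beta)^{-1/2}(A-\beta)g\|_K=O_P(\eta\sqrt{\log n})$.

As $\Phi$ is nondecreasing and $\Phi(\lambda)/\lambda$ is nonincreasing,

$$|\Phi(\lambda)-\Phi(\beta)|\le\frac{|\lambda-\beta|}{\max\{\lambda,\beta\}}\le\frac{2|\lambda-\beta|}{\lambda+\beta}.$$

The spectral theorem now gives

$$\|(\Phi(A)-\Phi(\beta))g\|_*\le2\|(A+\beta)^{-1/2}(A-\beta)g\|_K ,$$

and the second claim follows. □

We now construct modes for the vectors

$$v_j^+=(jh_j,\nabla h_j)=T\nabla h_j,\qquad v_j^-=(h_j,-\nabla h_j).$$

Their sum is $(j+1)(h_j,0)$. For deterministic functions $p,\vec p$ of $x$, independence gives

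$$\mathbb E\|T^*(p,\vec p)-L_K(xp+\vec p)\|_K^2\le\frac{2\kappa^2}m\big(n\|p\|_\rho^2+\|\vec p\|_\rho^2\big).\tag{5.1}$$

**Lemma 6.** *(a) For $1\le j\le q$, the pair $(v_j^+,\nabla h_j)$ is a mode of rate $\alpha_j$.*

*(b) For $2\le j<q$, the pair $(v_j^-,\frac{j+1}nH_j-\nabla h_j)$ is a mode of rate $\beta_j$.*

**Proof.** (a) By (5.1) and (3.3),

$$T^*v_j^+=(j+1)L_K\nabla h_j+jL_KH_j+L_K\zeta+\zeta',$$

with $\|\zeta\|_\rho\le C/n$ and $\|\zeta'\|_K=O_P(\sqrt{n/m})$. By Lemma 2(b) and (3.4), the sum of the first two terms is within $Cn^{-j/2}$ of $\alpha_j\nabla h_j$ in $\mathcal H_K^n$. Finally,

$$\frac{n^{-j/2}+\sqrt{n/m}}{\sqrt{\alpha_j}}\le C\Big(n^{-1/2}+\sqrt{n^j/m}\Big)\le C\eta .$$

(b) Call the field $g$. By (3.3), $\|TH_j/n-(h_j,0)\|=O_P(n^{-1/2})$, so $\|Tg-v_j^-\|=O_P(\eta)$. With $\zeta,\zeta'$ bounded as in (a),

$$T^*v_j^--\beta_jg=(L_KH_j-\lambda_{j+1}H_j)+\beta_j\nabla h_j+L_K\zeta+\zeta' .$$

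By Lemma 2(b), (3.3) and (3.4), the first two terms have $\mathcal H_K^n$ norm at most $Cn^{-(j+1)/2}$. Since $j+1\le q$,

$$\frac{n^{-(j+1)/2}+\sqrt{n/m}}{\sqrt{\beta_j}}\le C\Big(n^{-1/2}+\sqrt{n^{j+1}/m}\Big)\le C\eta .\qquad\square$$

The top degree $q$ is displaced earlier, by radial spikes placed at the sample points. The idea that the high-degree part of a kernel acts like a multiple of the identity on the sample is taken from [3, 6]. Let $K^+=\sum_{d\ge q}K^d$.

**Lemma 7.** *Let $p(x,y)$ satisfy $\mathbb Ep^2\le C$ and $p_0:=\mathbb E(p|x)\in\mathcal A_q$. Put*

$$G_p=\frac1{na^+}\sum_{i=1}^mp(x_i,y_i)\,x_iK^+_{x_i}.$$

*Then $\|G_p\|_\rho+\|TG_p-(p,0)\|=O_P(\eta)$. The fields*

$$L_{K^+}(xp_0)\qquad\text{and}\qquad T^*(p,0)-\frac{na^+}mG_p-L_K(xp_0)$$

*are $(n/m)$-negligible.*

**Proof.** Write $p_i=p(x_i,y_i)$ for $i\ge1$. Let $\Psi(x,u)=(x\cdot u/n)K^+(x,u)$ and $F=L_{K^+}(xp_0)$. Since $L_\Psi=\sum_{d>q}a_{d-1}M_d$, Lemma 2(a) gives $\|L_\Psi p_0\|_\rho\le Cn^{-q-1}$. Therefore

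$$\|F\|_K^2=\langle xp_0,F\rangle_\rho=n\langle p_0,L_\Psi p_0\rangle_\rho\le Cn^{-q}\le C\eta^2\,\frac nm ,$$

and $F$ is negligible. The components of $xp_0$ lie in $\mathcal A_{q-1}$, where $L_{K^+}$ is positive and has norm at most $Cn^{-q}$. Hence $\|F\|_\rho^2\le Cn^{-q}\langle xp_0,F\rangle_\rho\le Cn^{-2q}$.

By (3.1), $\|K_u^+\|_\rho^2\le Cn^{-q}$ and $\|\Psi(u,\cdot)\|_\rho^2\le Cn^{-q-1}$ for all $u\in X$. Consider sums over at most $m$ sample points, and let $x\sim\rho_X$ be independent of those points. Separating mean and variance, we obtain

$$\mathbb E\Big|\frac1n\sum_ip_ix_iK^+(x_i,x)\Big|^2+\mathbb E\Big|\sum_ip_i\Psi(x_i,x)\Big|^2\le C\Big(\frac{m^2}{n^{2q+2}}+\frac m{n^{q+1}}\Big)\le C\eta^2 .$$

This bounds $\|G_p\|_\rho$. Taking $x=x_l$, it also bounds the contribution of the indices $i\ne l$ to $G_p(x_l)$ and to $x_l\cdot G_p(x_l)$. The index $i=l$ contributes a vector of length at most $|p_l|/\sqrt n$ to the former. To the latter it contributes

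$$p_l\Psi(x_l,x_l)/a^+=p_l\big(1+O(n^{-1}\log n)\big),$$

by (4.1) and $\sum da_d<\infty$. This proves the first assertion.

Next,

$$T^*(p,0)-\frac{na^+}mG_p-L_K(xp_0)=-F+\sum_{d<q}E_d,\qquad E_d=\frac1m\sum_ip_ix_iK^d_{x_i}-L_{K^d}(xp_0).$$

Each $E_d$ is a centered average. So $\|E_d\|_K=O_P(\sqrt{n/m})$, and Lemma 2(c) gives $\|(I-Q_d)E_d\|_K=O_P(m^{-1/2})$. Put $\zeta=Q_dE_d/\lambda_d\in\mathcal Y_d^n$. By Lemma 2(b),

$$\|\zeta\|_\rho=O_P\Big(\sqrt{n^{d+1}/m}\Big)=O_P(\eta),\qquad\|Q_dE_d-L_K\zeta\|_K\le Cn^{-(d+1)/2}\|\zeta\|_\rho=O_P(m^{-1/2}).$$

As $m^{-1/2}\le\eta\sqrt{n/m}$, every $E_d$ is negligible. □

**Lemma 8.** *(a) If $q\ge2$, the pair $(v_q^-,(q+1)G_{h_q}-\nabla h_q)$ is a mode of rate $\beta_q$.*

*(b) With $\xi=y-f_\rho+\varphi$, the pair $((\xi,0),G_\xi)$ is a mode of rate $na^+/m$.*

**Proof.** In both cases, the bound on $Tg-v$ follows from Lemma 7.

(a) Apply Lemma 7 to $p=h_q$, apply (5.1) to $(0,\nabla h_q)$, and use (3.3). Up to negligible fields,

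$$T^*v_q^--\beta_q\big((q+1)G_{h_q}-\nabla h_q\big)=L_KH_q+\beta_q\nabla h_q .$$

By (3.4), the right side has $\mathcal H_K^n$ norm at most

$$Cn^{-q/2}+C\frac nm\,n^{(q-1)/2}=C\sqrt{\frac nm}\Big(\sqrt{\frac m{n^{q+1}}}+\sqrt{\frac{n^q}m}\Big)\le C\eta\sqrt{\beta_q}.$$

(b) Here $\mathbb E(\xi|x)=\varphi\in\mathcal A_{q+1}$, so $x\varphi\in\mathcal A_q^n$ and $L_K(x\varphi)=L_{K^+}(x\varphi)$. The claim follows by adding the two negligible fields of Lemma 7. □

## 6. Proofs of the Main Results

**Proof of Theorem 1.** By Lemma 1(b),

$$(y-h_0,\nabla h_1)=v_1^++\sum_{j=2}^q\frac{v_j^++v_j^-}{j+1}+(\xi,0)+(\theta,0),$$

and $\|(\theta,0)\|=O_P(\eta)$. The fields $H_j/n$, $G_{h_q}$ and $G_\xi$ all have $L^2_{\rho_X}$ norm $O_P(\eta)$. Lemmas 4, 5, 6 and 8 therefore give

$$\sup_{\Phi,\,s\ge\sigma}\Big\|Rb_s-\Phi(\alpha_1)\nabla h_1-\sum_{j=2}^q\frac{\Phi(\alpha_j)-\Phi(\beta_j)}{j+1}\nabla h_j\Big\|_\rho=O_P(\eta\log n).\tag{6.1}$$

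Take $\Phi(\lambda)=1-\prod_{i\le k}(1-\bar w\gamma_i\lambda)_+$. A product of nonnegative, nonincreasing convex functions is convex, so $\Phi$ is a filter. For stable steps the positive parts are inactive on the spectrum of $A$, and solving (1.1) gives $\vec f^{\mathbf z}_{k+1}=Rb_s$. Since $\alpha_1=2a_0$, we have $\Phi(\alpha_1)=c_1$.

A constant unit field $g$ has $\|g\|_K^2=1/a_0$ and $\|Tg\|\ge1$. When $B_s\succeq\frac12I$, this gives $\|A\|\ge a_0/2$, and so

$$\bar w\gamma_i\le2/a_0.\tag{6.2}$$

For $u_i\in[0,\frac12]$, the inequality $1-u\ge\mathrm e^{-u-u^2}$ implies

$$0\le\mathrm e^{-\sum u_i}-\prod(1-u_i)\le\max u_i .$$

The rates $\alpha_j,\beta_j$ with $j\ge2$ are $O(1/n)$. At these rates, therefore, $\Phi(\lambda)=1-\mathrm e^{-\lambda t}+O(1/n)$, uniformly in $k$. Substituting in (6.1) proves the theorem. □

**Proof of Corollary 1.** By Lemma 1(a),

$$\Big\|\nabla f_\rho-\sum_{j=1}^qc_j\nabla h_j\Big\|_\rho^2=\sum_{j=1}^q(1-c_j)^2\|\nabla h_j\|_\rho^2+\Big\|\nabla f_\rho-\sum_{j=1}^q\nabla h_j\Big\|_\rho^2 .$$

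Since $c_j\le1/3$ for $j\ge2$, the right side is at least $\frac49\|\nabla f_\rho-\nabla h_1\|_\rho^2$. Now apply Theorem 1. □

**Remark 3.** The minimizer of $\mathcal E^{\mathbf z}(g)+\nu\|g\|_K^2$ is $Rb_s$ for the filter $\Phi(\lambda)=\lambda/(\lambda+\nu/\bar w)$. So (6.1) also describes the whole regularization path of the original method of [10], and Corollary 1 holds for that method too.

**Proof of Theorem 2.** We show that one pair of points carries essentially all the weight. By rotation invariance, the variables $U_{ij}=\hat x_i\cdot\hat x_j$, $i<j$, are pairwise independent. Their common density $\omega(u)$ is proportional to $(1-u^2/n^2)^{(n-3)/2}$ on $[-n,n]$.

We claim that for any $\delta=o(\sqrt{n/\log n})$, the largest $U_{ij}$ exceeds all the others by more than $\delta$, with probability tending to 1. Fix $\Lambda>1$ and choose $\tau$ so that $\binom m2\mathrm{Prob}(U_{12}\ge\tau)=\Lambda$. For large $n$, (3.1) gives $0<\tau\le C\sqrt{n\log n}$. On $[\tau,\tau+\sqrt{n/\log n}]$ we have $|(\log\omega)'|\le C\sqrt{\log n/n}$, and hence

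$$\omega(\tau)\le C\sqrt{\log n/n}\;\mathrm{Prob}(U_{12}\ge\tau).$$

By Chebyshev's inequality, the probability that fewer than two of the $U_{ij}$ exceed $\tau$ is at most $\Lambda/(\Lambda-1)^2$. As $\omega$ decreases on $[0,n]$, the probability that two of them exceed $\tau$ and differ by at most $\delta$ is bounded by

$$\binom m2^2\,\mathrm{Prob}(U_{12}\ge\tau)\cdot2\delta\,\omega(\tau)\le C\Lambda^2\delta\sqrt{\log n/n}\to0 .$$

Letting $\Lambda\to\infty$ proves the claim.

Let $\{a,b\}$ be the maximizing pair. On the event (4.1), $|x_i-x_j|^2=2n-2U_{ij}+O(\log n)$, and in particular $|x_a-x_b|^2\ge n$. Apply the claim with $\delta=D(\sigma_0^2\log N+\log n)$, where $D\ge2q+4$ is a sufficiently large constant. Then $w_{ij}\le N^{-D}w_{ab}$ for every other pair of distinct points and every $s\le\sigma_0$.

Testing $L^{\mathbf z}_{K,s}$ on a constant field parallel to $x_a-x_b$ gives $\|L^{\mathbf z}_{K,s}\|\ge a_0nw_{ab}/m^2$. Stable steps therefore satisfy $\gamma_kw_{ab}\le m^2/(a_0n)$.

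The constant field $g_0=(y_a-y_b)(x_a-x_b)/|x_a-x_b|^2$ has zero residual on the ordered pairs $(a,b)$ and $(b,a)$. Only the other pairs contribute to $\vec f^{\mathbf z}_{\rho,s}-L^{\mathbf z}_{K,s}g_0$, so

$$\gamma_k\|\vec f^{\mathbf z}_{\rho,s}-L^{\mathbf z}_{K,s}g_0\|_K\le Cm^2N^{-D}\Big(\frac1m\sum_i|y_i|+\|g_0\|_K\Big).$$

Each $I-\gamma_kL^{\mathbf z}_{K,s}$ is a contraction, and $m^2N^{1-D}\le1/n$. So for $k\le N$,

$$\|\vec f^{\mathbf z}_{k+1}-g_0\|_K\le\|g_0\|_K+\frac Cn\Big(\frac1m\sum_i|y_i|+\|g_0\|_K\Big).$$

The event $i\in\{a,b\}$ depends only on $\hat x_1,\dots,\hat x_m$ and is invariant under simultaneous rotations. It is thus independent of $(x_i,y_i)$, which gives $\mathbb E(y_a^2+y_b^2)=2\mathbb Ey^2\le2M^2$. Hence $\|g_0\|_K=O_P(n^{-1/2})$. Since $\|\cdot\|_\rho\le\kappa\|\cdot\|_K$, the theorem follows. □

**Proof of Theorem 3.** By (6.2), with probability tending to 1 the time $t$ of $g_j$ lies in $[t_j,t_j+2/a_0]$. The choice of $t_j$ gives $t\ge n^{j-1}/\eta$, so $0\le1-c_1\le\mathrm e^{-2a_0t}=O(\eta)$. For $2\le i\le q$ and large $n$ we have $\beta_i\le\alpha_i$, and there are three cases.

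- If $i<j$, then $\beta_it\ge c/\eta$, so $c_i=O(\eta)$.
- If $i=j$, then $\alpha_it\ge c/\eta$ and $\beta_it\le C\eta$, so $c_i=\frac1{j+1}+O(\eta)$.
- If $i>j$, then $\alpha_it\le Cn^{-1/2}$, so $c_i=O(\eta)$.

By Theorem 1, up to errors of norm $O_P(\eta\log n)$,

$$g_1=\nabla h_1,\qquad g_j=\nabla h_1+\frac{\nabla h_j}{j+1}\quad(2\le j\le q).$$

This gives the first assertion, and Lemma 1(c) gives the second. If $f_\rho$ is a polynomial of degree at most $q$, then $h_j=0$ for $j>q$, so the Hessian term is absent. □
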